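# The Limits of Consistency for Sampling-Based Fitted Value Iteration with Linear Sieves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Munos and Szepesvári showed that sampling-based fitted value iteration (FVI) is consistent for any universal sequence of function spaces of moderate capacity, provided that the Markovian decision problem (MDP) has finite concentrability, Lipschitz rewards, and transitions that are Lipschitz in total variation. They asked whether this extends to larger classes of MDPs. We study the question for least-squares fitting followed by truncation, with the loss measured under the sampling distribution, and for MDPs that send no positive mass into null sets of that distribution. If the transitions have densities, every universal linear sieve is consistent. Without densities the choice of basis is decisive. For algebraic and for trigonometric polynomials, for every discount factor, and for every schedule with growing iteration count and enough samples, we construct one replacement problem on an interval on which the loss stays above a constant for infinitely many degrees. The problem has finite concentrability and a deterministic Lipschitz wear map. In contrast, local sieves such as splines and wavelets are consistent on this problem, on every one-action problem, and whenever $\gamma^2|\mathcal A|<1$, with no assumption on smoothness, concentrability or the inherent Bellman error. This threshold is sharp for the class of local sieves: if $\gamma^2|\mathcal A|>1$, some local sieve fails in the large-sample regime on an MDP with bounded concentrability. With two actions, discontinuous piecewise linear functions fail in this way when $\gamma>8/9$.

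**Keywords:** fitted value iteration, method of sieves, consistency, generative model, counterexamples, polynomials, splines

## 1. Introduction

Value iteration combined with least-squares regression can diverge. The examples of Baird (1995) and Tsitsiklis and Van Roy (1996) show this for a small, fixed set of basis functions. A natural response is to use more basis functions and more data. In regression this works for any universal basis, so for the purpose of consistency it makes no difference whether one uses polynomials, splines or wavelets.

Munos and Szepesvári (2007, Section 7) justified this response for sampling-based FVI in smooth MDPs. If the rewards are Lipschitz and the transition kernel is Lipschitz in total variation, then the Bellman operator maps bounded functions into a fixed smoothness class. The inherent Bellman error of a universal sequence of spaces therefore tends to zero, and their finite-time bounds give consistency. They left open what happens for larger classes of MDPs.

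Their concentrability condition was designed to admit fully or partly deterministic systems, but their smoothness condition typically excludes such systems. The Bellman operator then does not smooth, and the inherent Bellman error may stay large however rich the space is. The classical counterexamples do not settle the matter either, because they choose the MDP after the space. Here the MDP must stay fixed while the space grows.

We show that the answer depends on two things. The first is whether the least-squares projection is asymptotically *local*. The second is a number $s\in[0,|\mathcal A|]$ that bounds the combined mass, over the actions, of the parts of the transitions that have no density. Thus $s=0$ if all transitions have densities, and $s=1$ is enough if only one action lacks a density.

| Function spaces | Consistent if | Counterexample |
|---|---|---|
| Any linear sieve | $s=0$ | Polynomials, for every $s>0$ and every $\gamma$ |
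| Any local sieve | $\gamma^2s<1$ | A local sieve, for every integer $s\ge2$ with $\gamma^2s>1$ |
| Histograms | Any $s$ and $\gamma$ | None |

All entries concern least-squares fitting followed by truncation, the $L^2$ loss under the sampling distribution, and MDPs that satisfy Assumption B($s$) below. In the counterexamples the reward depends on the schedule of the algorithm, which is unavoidable (Section 5.2). The last row is essentially classical.

Sections 2 and 3 describe the problems and the algorithm. Section 4 reduces the sampled algorithm to a perturbed deterministic iteration. Section 5 states the results and explains the constructions, and Section 6 compares them with earlier work. The proofs are in the appendices.

## 2. Markovian Decision Problems

The state space $\mathcal X$ is a compact subset of a Euclidean space, the action set $\mathcal A$ is finite, and $0<\gamma<1$. Action $a$ has transition kernel $P_a$ and mean reward $r_a$. The random rewards lie in $[-1,1]$. Put $B=1/(1-\gamma)$, and let $\mathcal B$ be the set of measurable functions bounded by $B$. The Bellman operator
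$$TV=\max_{a}\,(r_a+\gamma P_aV)$$
maps $\mathcal B$ into itself, and its fixed point is the optimal value function $V^*$. A policy is *greedy* for $V$ if it attains the maximum at every state. We write $V^\pi$, $P^\pi$ and $T^\pi$ for the value function, kernel and Bellman operator of a stationary policy $\pi$.

Fix a probability distribution $\mu$ on $\mathcal X$ and let $\|\cdot\|$ be the norm of $L^2(\mu)$. We use $\mu$ both to sample states and to measure the loss $\|V^*-V^\pi\|$. The concentrability coefficients are
$$c(m)=\sup_{\pi_1,\dots,\pi_m}\Big\|\frac{d(\mu P^{\pi_1}\cdots P^{\pi_m})}{d\mu}\Big\|_\infty .$$
Assumption A2 of Munos and Szepesvári asks that $\sum_m m\gamma^{m-1}c(m)<\infty$. All our counterexamples satisfy it. Our positive results use only the following condition.

**Assumption B($s$) [Singular branching]** Each kernel is a sum $P_a=S_a+D_a$ of nonnegative kernels, where $D_a(dy|x)=p_a(x,y)\mu(dy)$ for a measurable $p_a$. There is a kernel $S$ such that $S_a\le S$ for all $a$, $S(\mathcal X|x)\le s$ for all $x$, and $\mu S\ll\mu$.

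The assumption implies that the MDP is *nonsingular*, meaning that $\mu P_a\ll\mu$ for all $a$. Conversely, a nonsingular MDP satisfies B($s$) with $s$ equal to the number of actions that lack a density: take $S$ to be the sum of their kernels. In particular, $c(1)<\infty$ already implies B($|\mathcal A|$).

## 3. Sampling-based Fitted Value Iteration with Sieves

A *sieve* is a sequence $(\mathcal F_n)$ of finite-dimensional linear spaces of bounded functions, on each of which $\|\cdot\|$ is a norm, whose orthogonal projections satisfy $\|\Pi_nf-f\|\to0$ for all $f\in L^2(\mu)$. Let $\tau$ denote truncation to $[-B,B]$.

At level $n$, an iteration uses $N$ independent basepoints $X_i\sim\mu$. For each basepoint and action it uses $M$ independent pairs $(R_j^{i,a},Y_j^{i,a})$ of a reward and a next state. It computes
$$\hat V(X_i)=\max_a\frac1M\sum_{j=1}^M\big[R_j^{i,a}+\gamma V_k(Y_j^{i,a})\big],\qquad 
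V_{k+1}=\tau\Big(\operatorname*{argmin}_{f\in\mathcal F_n}\sum_{i=1}^N\big(f(X_i)-\hat V(X_i)\big)^2\Big).$$
The multi-sample variant draws new data in each iteration, and the single-sample variant reuses one data set. Both start from a deterministic $V_0\in\mathcal B$ and return a policy $\pi_K$ that is greedy for $V_K$. Munos and Szepesvári propose this fit-then-truncate procedure after their Corollary 4, as the practical form of their consistent algorithm.

**Definition 1** A sieve is *local* if, for every continuous $w:\mathcal X\to\mathbb R$,
$$\sup_{\|f\|\le1}\|\Pi_n(wf)-w\,\Pi_nf\|\to0 .$$

**Lemma 1** *Suppose that each space $\mathcal F_n$ of a sieve has a basis $(\phi_i)$ whose supports have diameter at most $h_n\to0$. Suppose also that, for a constant $D$ independent of $n$, at most $D$ basis functions are nonzero at any point and $\sum_ic_i^2\|\phi_i\|^2\le D\|\sum_ic_i\phi_i\|^2$ for all coefficients. Then the sieve is local.*

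The lemma covers piecewise polynomials of fixed degree on partitions whose mesh tends to zero, by orthonormalizing within each cell. On a cube, if $\mu$ has a density bounded above and below, it also covers tensor-product splines of fixed order and the multiresolution spaces of compactly supported wavelets. For the stability of the B-spline basis, see DeVore and Lorentz (1993, Chapter 5).

## 4. Approximating the Projected Bellman Operator

Call $V_0,\dots,V_K\in\mathcal B$ an *$\eta$-run of length $K$ at level $n$* if
$$\|V_{k+1}-\tau\Pi_nTV_k\|\le\eta,\qquad 0\le k<K .$$
Let $\Lambda_n=\sup_x\sum_l\phi_l(x)^2$, where $(\phi_l)$ is an orthonormal basis of $\mathcal F_n$. In our counterexamples $\Lambda_n$ is at most quadratic in the dimension.

**Lemma 2** *There is an absolute constant $C$ with the following property. Let $\eta,\delta\in(0,1)$ and suppose that*
$$N\ge C\,(B\Lambda_n/\eta)^6\log(2K/\delta),\qquad M\ge C\,|\mathcal A|B^2/\eta^2 .$$
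*Then, in any MDP, either variant of the algorithm produces an $\eta$-run with probability at least $1-\delta$.*

We have not optimized the exponent. Call a schedule $(K_n,N_n,M_n)$ *admissible* if
$$K_n\to\infty,\qquad M_n\to\infty,\qquad \Lambda_n^6\log(2K_n)/N_n\to0 .$$
By Lemma 2, an admissible schedule produces $\eta_n$-runs with probability tending to one, for a sequence $\eta_n\to0$ that does not depend on the rewards or transitions. The algorithm is *consistent* on an MDP if its loss tends to zero in probability.

We state the theorems for arbitrary runs. They therefore cover both variants, and also any fitting procedure that approximates the truncated projection equally well.

## 5. Main Results

### 5.1 Consistency without Smoothness

**Theorem 1** *Let the MDP satisfy Assumption B($s$), and suppose that one of the following holds:*

*(a) $s=0$;*

*(b) the sieve is local and $\gamma^2s<1$;*

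*(c) each $\mathcal F_n$ consists of the functions that are constant on the cells of a finite partition.*

*Let $K_n\to\infty$ and $\eta_n\to0$. Let $V^n$ be the last element of an $\eta_n$-run of length $K_n$ at level $n$, and let $\pi^n$ be greedy for $V^n$. Then*
$$\|V^n-V^*\|\to0\qquad\text{and}\qquad\|V^*-V^{\pi^n}\|\to0 .$$
*In particular, every admissible schedule is consistent.*

With $s=1$, part (b) holds for every discount factor. It covers the evaluation of any nonsingular Markov reward process, however far $\mu$ is from being invariant. It also covers replacement problems with nonsingular deterministic wear and a restart distribution that has a density.

The idea is as follows. When $\gamma^2s<1$, the singular part of the Bellman operator contracts in $L^2(\nu)$ for a certain measure $\nu\ll\mu$. The algorithm does not know $\nu$ and projects in the wrong norm. However, $d\nu/d\mu$ is a fixed function, so it is nearly constant on most small neighbourhoods. A local projection is therefore asymptotically nonexpansive in $L^2(\nu)$ too, once truncation has limited the effect of the exceptional neighbourhoods. The parts $D_a$ are handled by compactness.

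### 5.2 A Replacement Problem on which Polynomials Fail

Let $\mathcal X=[-1,1]$ and let $\mu$ be uniform. Consider an interval $I$, a distribution $\lambda$ on $I$ with bounded density, a map $\varphi:\mathcal X\to I$, a number $s\in(0,1]$, and a function $r$ that vanishes on $I$. These define a replacement problem:

| Action | Law of the next state | Reward |
|---|---|---|
| keep | $s\,\delta_{\varphi(x)}+(1-s)\lambda$ | $r(x)$ |
| replace | $\lambda$ | $r(x)-s\gamma/4$ |

Here $V^*=r$, and keeping is always optimal. For $s=1$ the wear is deterministic.

**Theorem 2** *Let $\mathcal F_n$ be the algebraic polynomials, or the trigonometric polynomials of period 2, of degree at most $q_n$, where $q_n\to\infty$. Let $\gamma\in(0,1)$ and $s\in(0,1]$. There are $I$, $\lambda$, a Lipschitz map $\varphi$ and a constant $\epsilon_0>0$ with the following properties.*

*(i) Assumption B($s$) holds and $c(m)=O(m)$. If $s<1$, then $c(m)$ is bounded.*

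*(ii) For any $K_n\to\infty$ and $\eta_n\to0$ there is a continuous $r$, with $|r|\le1/2$ and $r=0$ on $I$, such that for infinitely many $n$, every $\eta_n$-run at level $n$ from $V_0=0$ of any length $K\ge K_n$ satisfies*
$$\|V^*-V^{\pi_K}\|\ge s\gamma/26\qquad\text{and}\qquad\|V_K-V^*\|\ge\epsilon_0 .$$
*The second inequality also holds if the action "replace" is removed.*

*(iii) If $K_n\ge3\log_2q_n$ and $\eta_n\le q_n^{-3}$, then $r$ can be taken to be Lipschitz.*

Thus no admissible schedule makes polynomial FVI, started from zero, consistent on this family of problems. Part (a) of Theorem 1 extends to no $s>0$, even for very small discount factors. By part (b), splines are consistent on every member of the family.

By (iii) and Lemma 2, a single problem with Lipschitz reward and Lipschitz wear defeats all schedules with at least $3\log_2q_n$ iterations and sufficiently large samples, where polynomially large suffices. So in the consistency result of Munos and Szepesvári, Lipschitz continuity in total variation cannot be weakened to Lipschitz continuity in the Wasserstein distance for this algorithm.

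Some dependence of $r$ on the schedule is necessary. In a fixed nonsingular MDP and for fixed $K$, the $K$th iterate from zero converges to $T^K0$ as $n\to\infty$, because $T$ is continuous (Appendix B.1). Hence a sufficiently slow growth of $K_n$, tuned to the unknown MDP, always works.

The mechanism is feedback at the highest frequency in the space. The projection kernel for polynomials behaves like $\sin(\omega t)/(\pi t)$ at distance $t$, where $\omega$ is about the degree. We let $\varphi$ fold about $2J$ adjacent intervals onto a short interval $I$. A wave of frequency $\omega$ on $I$ is then copied onto all these intervals. For infinitely many degrees, the tails of the kernel return the copies to $I$ in phase. The wave is multiplied by a factor of order $s\gamma\log J$, which is as large as we wish. A vanishingly small component of the reward starts the wave, and truncation eventually holds it at full amplitude.

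### 5.3 The Threshold for Local Sieves

**Theorem 3** *Let $\mathcal X=[0,2]$ and let $\mu$ be uniform. Consider either of the following cases:*

*(a) $A\ge2$, $\gamma^2A>1$, and $(\mathcal F_n)$ is a suitable nested local sieve, depending on $A$ and $\gamma$, with two basis functions on each cell of a uniform grid;*

*(b) $A=2$, $\gamma>8/9$, and $\mathcal F_n$ consists of all functions that are affine on each cell of the grid of mesh $2^{-n}$.*

*Then there are transition kernels for $A$ actions with $\sup_mc(m)<\infty$, and a constant $\epsilon_0>0$, with the following property. For any $K_n\to\infty$ there are rewards such that, for infinitely many $n$ and all $K\ge K_n$, every $(2A)^{-K}$-run of length $K$ at level $n$ from $V_0=0$ satisfies $\|V^*-V^{\pi_K}\|\ge\epsilon_0$.*

These MDPs satisfy B($A$), so the constant 1 in Theorem 1(b) cannot be increased. Unlike Theorem 2, this result requires the sampling error to be exponentially small in $K$. By Lemma 2 that holds for all large enough samples, and for polynomially large ones when $K$ is logarithmic in the dimension. The transitions in this example permute the digits of the state and are discontinuous.

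Here the gain comes from the maximum over actions. The maximum of $A$ rearrangements of a nonnegative function can have $\sqrt A$ times its norm. We choose a shape within each cell for which the projection keeps almost all of this gain.

## 6. Discussion of Related Work

The counterexamples of Baird (1995), Gordon (1995) and Tsitsiklis and Van Roy (1996) concern a fixed approximator. So does the spectral characterization of linear fitted policy evaluation by Perdomo et al. (2022). Boyan and Moore (1995) observed divergence with polynomial regression in experiments. These results leave open whether, on a given MDP, instability disappears once the space is rich enough. Theorems 2 and 3 show that it need not, and Theorem 1 gives conditions under which it does. We know of no earlier result that separates polynomials from splines by the consistency of least-squares FVI.

Foster et al. (2021) show that realizability and concentrability do not give uniform sample-complexity bounds for offline learning. Their hard instances grow with the sample size, so there is no conflict with the pointwise statement of Theorem 1. Chen and Qi (2022) obtain optimal $L^2$ rates for policy evaluation with polynomial, spline and wavelet sieves alike. They assume bounded transition densities, which corresponds to $s=0$, and they use a two-stage least-squares estimator.

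Theorem 1(c) rests on the nonexpansion argument of Gordon (1995) and Tsitsiklis and Van Roy (1996). Part (a) is a nonlinear analogue of the convergence of projection methods for compact integral operators (Atkinson, 1997). Contraction in a weighted $L^2$ norm was used for optimal stopping by Tsitsiklis and Van Roy (1999). For a single kernel, our measure $\nu$ and the modulus $\gamma/\sqrt\beta$ in Appendix B are those of emphatic temporal-difference learning (Hallak et al., 2016) and of occupancy-weighted fitted evaluation (van der Laan and Kallus, 2026). Those methods change the regression weights. Theorem 1(b) shows that a local sieve needs no reweighting to be consistent.

Definition 1 and Lemma 1 are a form of the superapproximation, or discrete commutator, property from finite element analysis (Nitsche and Schatz, 1974; Bertoluzza, 1999). The logarithmic gain in Theorem 2 has the same source as the growth of the Lebesgue constants, and our rewards are built by the gliding-hump method from the theory of divergent Fourier series (Zygmund, 1959). The unstable wave is related to spectral pollution in Galerkin methods (Lewin and Séré, 2008). What we add is its realization by one Markov kernel with finite concentrability, in a form that survives truncation, maximization and sampling error.

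## 7. Conclusions

For truncated least-squares FVI, the approximation power of a sieve guarantees consistency when the transitions have densities. Once they have a singular part, however small, it no longer does. Locality restores the guarantee when $\gamma^2s<1$, and this range cannot be enlarged for local sieves in general, apart from its boundary, when $s\ge2$ is an integer.

We have not settled the boundary case $\gamma^2|\mathcal A|=1$. For discontinuous piecewise linear functions and two actions, the range $1/\sqrt2\le\gamma\le8/9$ remains open. It is also open whether standard splines can fail when every action is a piecewise smooth map.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $w$ be continuous and let $o_n$ be its modulus of continuity at $h_n$. For $f=\sum_ic_i\phi_i$, choose $x_i$ in the support of $\phi_i$ and put $g=\sum_iw(x_i)c_i\phi_i\in\mathcal F_n$. By the Cauchy–Schwarz inequality at each point,
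$$\|wf-g\|^2\le D\,o_n^2\sum_ic_i^2\|\phi_i\|^2\le D^2o_n^2\|f\|^2 .$$
So the operator $E=(\mathrm{Id}-\Pi_n)w\Pi_n$ has norm at most $Do_n\to0$. Finally, $w\Pi_n-\Pi_nw=E-E^*$. ∎

**Proof of Lemma 2.** Put $t=\eta/9$, $\Lambda=\Lambda_n$ and $d=\dim\mathcal F_n$. Then $d\le\Lambda$, and $\|f\|_\infty\le\sqrt\Lambda\|f\|$ on $\mathcal F_n$. Hence the set
$$\mathcal V=\{V_0\}\cup\{\tau f:f\in\mathcal F_n,\ \|f\|\le2B\}$$
has a $t$-net $\mathcal N\subset\mathcal V$ in the supremum norm with $|\mathcal N|\le1+(1+4B\sqrt\Lambda/t)^d$. Thus $\log|\mathcal N|\le5(B\Lambda/t)^2$.

Consider one data set and one $V\in\mathcal N$. The variables $\Delta_i=\hat V(X_i)-TV(X_i)$ are independent and bounded by $2B$, and $\mathbb E\Delta_i^2\le|\mathcal A|B^2/M\le t^2$. Let $H$ be the empirical Gram matrix of the orthonormal basis. Let $c_l=\int\phi_l\,TV\,d\mu$, and let $\hat c_l$ be the corresponding average over the basepoints. By Hoeffding's inequality, each of the inequalities
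$$\frac1N\sum_i\Delta_i^2\le2t^2,\qquad|(H-\mathrm{Id})_{ll'}|\le\frac t{Bd},\qquad|\hat c_l-c_l|\le\frac td$$
fails with probability at most $2\exp(-N(t/(B\Lambda))^4/8)$. Over all data sets and net points there are at most $3d^2|\mathcal N|K$ such inequalities. For $C$ large enough they hold simultaneously with probability at least $1-\delta$.

On this event $\|H-\mathrm{Id}\|_{\rm op}\le t/B\le1/2$. So the least-squares fit to any vector of targets has norm at most $\sqrt2$ times their root mean square. Since $|\hat V|\le B$, all iterates lie in $\mathcal V$.

For $V\in\mathcal N$, the fit to the targets $TV(X_i)$ has coefficients $H^{-1}\hat c$, and
$$|H^{-1}\hat c-c|\le2\big(|\hat c-c|+\|H-\mathrm{Id}\|_{\rm op}|c|\big)\le4t .$$
The fit to $(\Delta_i)$ has norm at most $2t$. Passing from a net point to an arbitrary $V\in\mathcal V$ moves the fit by at most $\sqrt2\,t$ and moves $\Pi_nTV$ by at most $t$. The total is less than $9t$, and $\tau$ is nonexpansive. ∎

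## Appendix B. Proof of Theorem 1

### B.1 Continuity

We repeatedly use the following fact. A uniformly bounded sequence that tends to zero in $L^2(\mu)$ also tends to zero in $L^2(\mu_1)$ for every finite measure $\mu_1\ll\mu$.

Let $\bar P=\sum_aP_a$. By nonsingularity, $\mu\bar P^m\ll\mu$ for all $m$. Since $|TU-TV|^2\le\bar P(U-V)^2$, the map $T$ is uniformly continuous on $(\mathcal B,\|\cdot\|)$. Nonsingularity also makes $T$ a $\gamma$-contraction in $L^\infty(\mu)$.

The claim about policies follows from the claim about values. Indeed, put $g_n=V^*-T^{\pi^n}V^*$. Then $0\le g_n\le2B$, and greediness gives $g_n\le2\bar P|V^n-V^*|$. We have
$$V^*-V^{\pi^n}=\sum_{m\ge0}\gamma^m(P^{\pi^n})^mg_n .$$
The $\mu$-integral of the $m$th term is at most $2B\gamma^m$. It is also at most $2\int|V^n-V^*|\,d(\mu\bar P^{m+1})$, which tends to zero if $\|V^n-V^*\|\to0$. So the sum tends to zero in $L^1(\mu)$ and, being bounded, in $L^2(\mu)$.

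Write $U^n_L$ for the element of the $n$th run that comes $L$ steps before the last one.

### B.2 Part (c)

Here $\Pi_n$ is a conditional expectation, so $F_n=\tau\Pi_nT$ is a $\gamma$-contraction in $L^\infty(\mu)$. Fix $L$. The maps $F_n$ are uniformly equicontinuous on $\mathcal B$, so
$$\|V^n-F_n^LU_L^n\|\to0,\qquad\|F_n^LV^*-V^*\|\to0 .$$
Hence $\limsup\|V^n-V^*\|\le2B\gamma^L$ for every $L$.

### B.3 Parts (a) and (b)

In case (a), put $\nu=\mu$ and $\zeta=0$. In case (b), choose $\beta>\gamma^2$ with $\beta s<1$, and put
$$\nu=\sum_{m\ge0}\beta^m\mu S^m,\qquad\zeta=\gamma/\sqrt\beta<1 .$$
In both cases $\nu$ is finite, $\mu\le\nu\ll\mu$, and $\gamma^2\nu S\le\zeta^2\nu$. Let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. The next two lemmas also hold along subsequences.

**Lemma 3** *If $U_n,U\in\mathcal B$ and $U_n\to U$ weakly in $L^2(\nu)$, then*
$$\limsup\|TU_n-TU\|_\nu\le\zeta\limsup\|U_n-U\|_\nu .$$

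**Proof** Let $e_n=U_n-U$. Since $S_a$ has mass at most one, $(S_ae_n)^2\le S_ae_n^2\le Se_n^2$. Therefore
$$|TU_n-TU|\le\gamma(Se_n^2)^{1/2}+\sum_a|D_ae_n| .$$
The first term has $\nu$-norm at most $\zeta\|e_n\|_\nu$. As $(e_n)$ is uniformly bounded and weakly null, $\int e_nh\,d\nu\to0$ for every $h\in L^1(\nu)$. Taking $h=p_a(x,\cdot)\,d\mu/d\nu$ gives $D_ae_n(x)\to0$ for each $x$. By dominated convergence, $\|D_ae_n\|_\nu\to0$. ∎

**Lemma 4** *If $g_n,g\in\mathcal B$, then $\limsup\|\tau\Pi_ng_n-g\|_\nu\le\limsup\|g_n-g\|_\nu$.*

**Proof** Pointwise, $|\tau\Pi_ng_n-g|\le\min\{2B,|\Pi_ng_n-g|\}$. Case (a) follows because $\Pi_n$ is nonexpansive and $\Pi_ng\to g$.

In case (b), fix $\epsilon>0$ and choose a continuous $w$ with $\int|w^2-d\nu/d\mu|\,d\mu\le\epsilon$. Then
$$\|\tau\Pi_ng_n-g\|_\nu^2\le\|w(\Pi_ng_n-g)\|^2+4B^2\epsilon .$$
By $\Pi_ng\to g$ and locality,
$$\|w(\Pi_ng_n-g)\|=\|\Pi_n(w(g_n-g))\|+o(1)\le\|w(g_n-g)\|+o(1).$$
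Finally, $\|w(g_n-g)\|^2\le\|g_n-g\|_\nu^2+4B^2\epsilon$. Let $\epsilon\to0$. ∎

Take any subsequence of the levels. By a diagonal argument it has a further subsequence along which, for every $L$, the functions $U_L^n$ converge weakly in $L^2(\nu)$ to some $U_L\in\mathcal B$ and $\|U_L^n-U_L\|_\nu$ converges to some $d_L$.

Since $\eta_n\to0$, we have $\|U_L^n-\tau\Pi_nTU_{L+1}^n\|_\nu\to0$. Weak convergence, followed by Lemmas 4 and 3, gives
$$d_L^2+\|U_L-TU_{L+1}\|_\nu^2=\lim_n\|U_L^n-TU_{L+1}\|_\nu^2\le\zeta^2d_{L+1}^2 .$$
The sequence $(d_L)$ is bounded and $\zeta<1$, so every $d_L$ is zero. It follows that $U_L=TU_{L+1}$ almost everywhere for all $L$. Contraction in $L^\infty(\mu)$ now gives $U_0=V^*$, and $d_0=0$ gives $\|V^n-V^*\|\to0$ along the subsequence. Since the first subsequence was arbitrary, the theorem follows. ∎

## Appendix C. Proof of Theorem 2

### C.1 The Projection Kernel

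In the algebraic case, use the coordinate $\theta=\arcsin x$ and put $\omega=q_n+1$. In the trigonometric case, use $\theta=\pi x$ and put $\omega=q_n+1/2$. The density $\mu'(\theta)$ of $\mu$ is $\frac12\cos\theta$ or $1/(2\pi)$, respectively. It lies in $[1/7,1/2]$ for $|\theta|\le1$. Write $\Pi_nf(\theta)=\int\mathcal K_n(\theta,\theta')f(\theta')\mu(d\theta')$.

**Lemma 5** *There is an absolute constant $C_0$ such that, for every $u>0$, all sufficiently large $n$ and all $|\theta|\le1/4$,*
$$\Big|\mathcal K_n(\theta,\theta')\mu'(\theta')-\frac{\sin\omega(\theta-\theta')}{\pi(\theta-\theta')}\Big|\le C_0\quad\text{if }|\theta'|\le1,\ |\theta-\theta'|\ge u,\tag{1}$$
$$\int_{|\theta'|\ge1/2}\mathcal K_n(\theta,\theta')^2\mu(d\theta')\le C_0^2 .\tag{2}$$

**Proof** In the trigonometric case, $\mathcal K_n(\theta,\theta')=\sin\omega(\theta-\theta')/\sin\frac{\theta-\theta'}2$, and both claims are immediate.

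In the algebraic case, let $L_q$ be the Legendre polynomials, so that $\|L_q\|^2=1/(2q+1)$, and put $q=q_n$. We use the Christoffel–Darboux formula and Laplace's formula (Szegő, 1975, Theorems 3.2.2 and 8.21.2):
$$\mathcal K_n=(q+1)\frac{L_{q+1}(x)L_q(y)-L_q(x)L_{q+1}(y)}{x-y},$$
$$L_q(\cos t)=\sqrt{\frac2{\pi q\sin t}}\cos\big((q+\tfrac12)t-\tfrac\pi4\big)+O(q^{-3/2}).$$
The second holds uniformly on compact subsets of $(0,\pi)$.

In the range of (2), $|x-y|$ is bounded below and $L_q(x),L_{q+1}(x)=O(q^{-1/2})$, which proves (2). In the range of (1), substitution and the product formulas for cosines give
$$\mathcal K_n(\theta,\theta')\mu'(\theta')=\frac1{2\pi}\sqrt{\frac{\cos\theta'}{\cos\theta}}\left[\frac{\sin\omega(\theta-\theta')}{\sin\frac{\theta-\theta'}2}-\frac{\cos\omega(\pi-\theta-\theta')}{\cos\frac{\theta+\theta'}2}\right]+O\Big(\frac1{qu}\Big).$$
The square root is $1+O(|\theta-\theta'|)$, the second fraction is bounded, and $1/\sin(z/2)=2/z+O(1)$ for $|z|\le5/4$. This proves (1). ∎

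### C.2 The Folding Map

Let $J\ge2$ be an integer, to be fixed in C.3. Choose $u\in[\frac1{4J},\frac1{2J}]$ such that
$$\omega u\to-\pi/2\pmod{2\pi}\tag{3}$$
along a subsequence of the levels. Such a $u$ exists by Baire's theorem: for each $j$, the set of $u$ for which some $n\ge j$ has $\omega u$ at distance less than $1/j$ from $-\pi/2+2\pi\mathbb Z$ is open and dense. From now on $n$ belongs to this subsequence, and $o(1)$ refers to $n\to\infty$ with $J$ and $u$ fixed.

Let $I=\{|\theta|\le u\}$ and let $\lambda$ be uniform in $\theta$ on $I$. Write $\langle\cdot,\cdot\rangle_I$ and $\|\cdot\|_I$ for the inner product and norm of $L^2(\lambda)$, and $\bar v=\int v\,d\lambda$.

Put $c_i=(2i+1)u$ and $e_i=(-1)^{i+1}$. Let $\varphi$ be the continuous odd map with
$$\varphi(\theta)=\theta\ \text{ on }[0,u],\qquad\varphi(\theta)=3u-2\theta\ \text{ on }[u,2u],$$
$$\varphi(c_i+t)=e_it\quad\text{for }|t|\le u,\ 1\le i<J .$$
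On $\theta\ge2Ju$, continue $\varphi$ by one bijection onto $I$ that is affine in the original variable $x$. Then $\varphi$ is Lipschitz in $x$, and each of its pieces maps onto $I$. The bounds on $\mu'$ give
$$\|v\circ\varphi\|\le2\|v\|_I,\qquad\|h\|_I\le2u^{-1/2}\|h\| .\tag{4}$$

This proves part (i), as follows. Take $S=s\delta_{\varphi(x)}$; then $\mu S\le4\lambda\ll\mu$ by (4). Under any policy, the law of the state after one step is at most $5\lambda$. Since $\varphi$ is the identity on $I$, a law bounded by $z\lambda$ is followed by one bounded by $(sz+1)\lambda$. As $d\lambda/d\mu$ is bounded, the claims about $c(m)$ follow.

Define the normalized wave $\sigma(\theta)=\sin(\omega\theta)/\|\sin(\omega\,\cdot)\|_I$ on $I$. Let $\chi$ be a smooth even function with values in $[0,1]$ that equals 1 for $2u\le|\theta|\le2Ju$ and vanishes on $I$ and for $|\theta|\ge5/4$. Put
$$\xi_n(\theta)=-\chi(\theta)\operatorname{sgn}(\theta)\cos(\omega\theta),\qquad G=\frac2\pi\sum_{i=1}^{J-1}\frac1{2i+1}.$$

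**Lemma 6** *There is an absolute constant $C_1\ge1$, independent of $J$ and $u$, such that for all large $n$ and all $v\in L^2(\lambda)$,*
$$\big\|\Pi_n(v\circ\varphi)-G\langle v,\sigma\rangle_I\,\sigma\big\|_I\le C_1\|v\|_I,\qquad\big\|\Pi_n\xi_n-(G/\sqrt2)\,\sigma\big\|_I\le C_1 .$$

**Proof** Split $v\circ\varphi$ into its parts on $|\theta'|\le2u$, on $2u<|\theta'|<2Ju$ and on $|\theta'|\ge2Ju$. The central part has norm at most $\sqrt{2u}\|v\|_I$. By (4), its projection has $I$-norm at most $3\|v\|_I$. Since $2Ju\ge1/2$, inequalities (2) and (4) show that the projection of the outer part is at most $2C_0\|v\|_I$ in absolute value on $I$.

Now fix $\theta\in I$ and consider the middle piece $\theta'=c_i+t$, $|t|\le u$. Here $|\theta-\theta'|\ge c_i/3\ge u$. Replacing $1/(\theta-\theta')$ by $-1/c_i$ changes it by at most $6u/c_i^2$. By (3), $\omega c_i\to e_i\pi/2$ modulo $2\pi$. So (1) gives
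$$\mathcal K_n(\theta,\theta')\mu'(\theta')=\frac{e_i\cos\omega(\theta-t)}{\pi c_i}+O\Big(1+\frac u{c_i^2}\Big)$$
for large $n$, with an absolute implied constant. The same formula holds for the mirror piece $\theta'=-c_i+t$, because the phase and the denominator both change sign. On both pieces $\varphi(\theta')=e_it$.

Since $\int_{-u}^u|v|\,dt\le2u\|v\|_I$, the error terms contribute at most
$$O\Big(\sum_{i<J}\big(u+u^2/c_i^2\big)\Big)\|v\|_I=O(1)\|v\|_I .$$
After the substitution $t\mapsto e_it$, the main terms of the two pieces with index $i$ add up to
$$\frac4{\pi(2i+1)}\Big[e_i\,\langle v,\cos(\omega\,\cdot)\rangle_I\cos\omega\theta+\langle v,\sin(\omega\,\cdot)\rangle_I\sin\omega\theta\Big].$$
The cosine terms alternate in sign, so their sum is $O(1)\|v\|_I$. Since $\|\sin(\omega\,\cdot)\|_I^2\to1/2$, the sine terms sum to $(G+o(1))\langle v,\sigma\rangle_I\sigma$. This proves the first claim.

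For the second, apply the first to $v=\sin(\omega\,\cdot)$. By (3), the difference $\xi_n-v\circ\varphi$ is uniformly $o(1)$ on the middle pieces, so by (4) that part of its projection has $I$-norm $o(1)$. On the central and outer parts the difference is bounded by 2. These parts contribute $O(1)$, by the estimates at the start of the proof. ∎

### C.3 Growth and Saturation

Put $t_0=4\cdot10^{-6}$ and $\epsilon=t_0^2$. Fix $J$ so large that
$$G\ge21C_1/(\epsilon\gamma s).\tag{5}$$
Say that $h\in L^2(\lambda)$ is *aligned with amplitude* $\alpha>0$ if $\|h-\alpha\sigma\|_I\le\epsilon\alpha$.

Let $\Phi v=\max\{v,\bar v-1/4\}$. If the action "replace" is removed, let $\Phi v=v$ instead. In either case $\Phi$ is 2-Lipschitz in $\|\cdot\|_I$. For $V$ with restriction $v$ to $I$,
$$TV=r+\gamma(1-s)\bar v+\gamma s\,(\Phi v)\circ\varphi .\tag{6}$$

**Lemma 7** *The following holds for all large $n$. Let $h$ be aligned with amplitude $\alpha$, put $\alpha'=\min\{\alpha,B\}$, and suppose that $\|v-\tau h\|_I\le\alpha'/100$. Then*
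$$\|v-\tau(\alpha\sigma)\|_I\le\frac{\alpha'}{50},\qquad|\bar v|\le\frac{\alpha'}{50},\qquad\|\Phi v\|_I\le2\alpha',\qquad\langle\Phi v,\sigma\rangle_I\ge\frac{\alpha'}7 .$$

**Proof** The law of $\sigma$ under $\lambda$ converges to that of $\sqrt2\sin Z$, with $Z$ uniform on $[0,2\pi]$. So for large $n$,
$$\lambda\{|\sigma|<t_0\}\le t_0,\qquad\lambda\{\sigma\ge1\}=\lambda\{\sigma\le-1\}\ge1/5 .$$

Let $z=\tau(\alpha\sigma)$. If $\alpha\le2B/t_0$, then $\|\tau h-z\|_I\le\epsilon\alpha\le2t_0\alpha'$. If $\alpha>2B/t_0$, then $\tau h=z$ wherever $|\sigma|\ge t_0$ and $|h-\alpha\sigma|\le\alpha t_0/2$. By Chebyshev's inequality the remaining set has measure at most $t_0+4t_0^2$, so $\|\tau h-z\|_I\le2B\sqrt{5t_0}$. In both cases $\|\tau h-z\|_I\le\alpha'/100$, which gives the first claim. The second follows because $z$ is odd.

Since $\bar z=0$, the function $\Phi z$ equals $\max\{z,-1/4\}$ or $z$. Hence $|\Phi z|\le|z|$ and $\sigma\,\Phi z\ge0$ everywhere, and $\Phi z\ge\alpha'$ on $\{\sigma\ge1\}$. Thus $\|\Phi z\|_I\le\alpha'$ and $\langle\Phi z,\sigma\rangle_I\ge\alpha'/5$. The last two claims follow from $\|\Phi v-\Phi z\|_I\le\alpha'/25$. ∎

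Consider an $\eta_n$-run of length $K$ from $V_0=0$. Let $v_k$ and $h_k$ be the restrictions to $I$ of $V_k$ and $\Pi_nTV_{k-1}$. Then $h_1$ is the restriction of $\Pi_nr$, and $\|v_k-\tau h_k\|_I\le2u^{-1/2}\eta_n$ by (4). Suppose that
$$h_1\text{ is aligned with amplitude }\alpha_1,\qquad200u^{-1/2}\eta_n\le\alpha_1\le B,\qquad2^{K-1}\alpha_1\ge B .\tag{7}$$

We claim that every $h_k$ is aligned with an amplitude $\alpha_k\ge\alpha_1$, and that $\alpha_{k+1}\ge2\alpha_k'$. Assume that $h_k$ is so aligned. Then Lemma 7 applies to $v_k$. Define
$$\alpha_{k+1}=\alpha_1+\gamma sG\langle\Phi v_k,\sigma\rangle_I\ \ge\ \alpha_1+3C_1\alpha_k'/\epsilon ,$$
where the inequality uses (5). Since $\Pi_n$ preserves constants, (6) and Lemma 6 give
$$\|h_{k+1}-\alpha_{k+1}\sigma\|_I\le\epsilon\alpha_1+|\bar v_k|+C_1\|\Phi v_k\|_I\le\epsilon\alpha_1+3C_1\alpha_k'\le\epsilon\alpha_{k+1}.$$
This proves the claim, and hence $\alpha_K\ge B$.

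Now $\tau(\alpha_K\sigma)=-B$ on $\{\sigma\le-1\}$. By Lemma 7 and Chebyshev's inequality, the set $E=\{v_K\le-B/2\}$ has
$$\lambda(E)\ge\tfrac15-\tfrac1{625}\ge\tfrac16 .$$
Since $V^*=0$ on $I$, we obtain $\|V_K-V^*\|\ge\epsilon_0:=(B/2)\sqrt{u/21}$.

Moreover, $\bar v_K-1/4\ge-B/50-B/4>-B/2$. So every greedy policy replaces on $\varphi^{-1}(E)$, and at these states it loses at least $s\gamma/4$. The pieces of $\varphi$ in $|\theta|\le2Ju$ are affine in $\theta$ and have total length at least 1. Hence $\mu(\varphi^{-1}(E))\ge1/42$, and
$$\|V^*-V^{\pi_K}\|\ge\frac{s\gamma}{4\sqrt{42}}\ge\frac{s\gamma}{26}.$$

### C.4 The Reward

It remains to find one $r$ for which (7) holds at infinitely many levels. Put
$$\delta_n=\max\{\eta_n^{2/3},\,2^{-2K_n/3},\,q_n^{-2}\}.$$
Then $\delta_n\to0$, $\eta_n=o(\delta_n)$ and $2^{K_n}\delta_n\to\infty$.

Each $\xi_n$ is a smooth function of $x$ with support in the interior of $\mathcal X$. By Jackson's theorem, any fixed function $f$ of this kind satisfies $\|\Pi_nf-f\|=O(q_n^{-3})=o(\delta_n)$. So we can choose levels $n_1<n_2<\cdots$ in our subsequence such that, with $r_{<j}=\sum_{i<j}\delta_{n_i}\xi_{n_i}$,
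$$\delta_{n_1}\le\frac14,\qquad\delta_{n_{j+1}}\le\frac{\delta_{n_j}}{j+1},\qquad\|\Pi_{n_j}r_{<j}-r_{<j}\|\le\frac{\delta_{n_j}}j .$$

Let $r=\sum_j\delta_{n_j}\xi_{n_j}$. It is continuous, bounded by $1/2$, and zero on $I$. Take $n=n_j$. The function $r_{<j}$ vanishes on $I$, and the terms after the $j$th have total norm $o(\delta_n)$. So (4) and Lemma 6 give
$$\big\|\Pi_nr-\delta_n(G/\sqrt2)\sigma\big\|_I\le(C_1+o(1))\delta_n .$$
By (5), for large $j$ the function $h_1$ is aligned with amplitude $\alpha_1=\delta_nG/\sqrt2$. The other conditions in (7) hold for large $j$ and all $K\ge K_n$, by the choice of $\delta_n$. This proves (ii).

Under the hypotheses of (iii), $\delta_n=q_n^{-2}$. The Lipschitz constant of $\delta_n\xi_n$ is then $O(\delta_n^{1/2})$, which is summable along $(n_j)$. So $r$ is Lipschitz. ∎

## Appendix D. Proof of Theorem 3

### D.1 Patterns

Fix a base $b$. A permutation $g$ of the digits acts on the irrational points of $[0,1]$ by
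$$\hat g\Big(\sum_iy_ib^{-i}\Big)=\sum_ig(y_i)b^{-i}.$$
This is a measure-preserving action of a group of order $b!$. Rational points form a null set and are ignored.

A *pattern* consists of digit permutations $g_1,\dots,g_A$ and a bounded function $\psi$ on $[0,1]$ with $\int\psi=0$. We require that $\operatorname{sgn}\psi(y)=e(y_1)$ for a function $e$ of the first digit, with values $\pm1$, that satisfies $e\circ g_a=e$ for all $a$. Define
$$\psi^\vee=\max_a\psi\circ\hat g_a,\qquad\Gamma=\int\psi\psi^\vee\Big/\int\psi^2 .$$
Note that $\psi\psi^\vee\ge0$ pointwise.

Divide $[0,2]$ into cells of length $b^{-n}$, and let $y\in[0,1]$ be the affine coordinate within a cell. The sieve of the pattern consists of the functions of the form $\alpha+\beta\psi(y)$ on each cell. It contains the histograms on these cells, and it is local by Lemma 1. We now give patterns with $\gamma\Gamma>1$.

*Case (a).* Use as digits the words $w$ of length at most $L$ over $\{1,\dots,A\}$, together with $\ell$ further digits. Let $Z=\sum_wA^{-|w|/2}$ and take $\ell\ge Z^2$. Let $\psi$ depend only on the first digit, with value $A^{-|w|/2}$ at the word $w$ and $-Z/\ell$ at each further digit.

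Let $g_a$ send the word $wa$ to $w$ whenever $|w|<L$. Extend it to a permutation of the words, and let it fix the further digits. Then $\psi^\vee\ge\sqrt A\,\psi$ at every nonempty word. The words of each length contribute 1 to $b\int\psi^2$, and the further digits contribute at most 1. Therefore
$$\Gamma\ge\sqrt A\,\frac L{L+2},$$
and $\gamma\Gamma>1$ for large $L$. The sieve is nested because $\psi$ depends on one digit only.

*Case (b).* Let $\psi(y)=y-1/2$ and let $b=4\ell$ be a power of two. Both permutations fix the digits below $2\ell$. For $0\le i<\ell$, they map the pair $(2\ell+2i,\,2\ell+2i+1)$ to $(3\ell+i,\,2\ell+i)$ and to $(2\ell+i,\,3\ell+i)$, respectively.

Up to an error $O(1/b)$, the function $\psi^\vee$ equals $y-1/2$ on the lower half of $[0,1]$ and $y/2$ on the upper half. Hence, as $b\to\infty$,
$$\Gamma\to12\Big(\frac1{24}+\int_{1/2}^1\big(y-\tfrac12\big)\frac y2\,dy\Big)=\frac98 .$$
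So $\gamma\Gamma>1$ for large $b$. The sieve of this pattern is a subsequence of the dyadic piecewise linear sieve, and it suffices to prove failure along that subsequence.

### D.2 The MDP

Fix a pattern with $\gamma\Gamma>1$, and put
$$\beta_*=\frac1{2\|\psi\|_\infty},\qquad\kappa=\frac{\beta_*\int\psi^2}{8\|\psi\|_\infty}\le\frac1{16},\qquad\delta_n=(\gamma\Gamma)^{-K_n/2}.$$
Choose levels $n_1<n_2<\cdots$ with $\delta_{n_1}\le\kappa/(6B)$ and $\delta_{n_{j+1}}\le\delta_{n_j}/3$. For $x\in[0,1)$ with digits $x_i$, let
$$r(x)=\sum_j\delta_{n_j}\,e(x_{n_j+1}).$$
Then $|r|\le\kappa/(4B)$, and $r$ is invariant under every $\hat g_a$.

At $x\in[0,1)$, action $a$ earns $r(x)$ and leads to $\hat g_a(x)$. At $x\in[1,2]$, action 1 earns 0 and leads to a uniform point of $[0,1]$. Every other action there earns $-\gamma\kappa$ and leads to $x-1$.

On $[0,1)$ we have $V^*=Br$, so $|V^*|\le\kappa/4$ there. Hence on $[1,2]$ every action other than 1 loses at least $\gamma\kappa/2$.

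Under any policy, the state after one step lies in $[0,1]$ and its law is at most $(A+2)\mu$. Afterwards the state stays in its orbit under the group of digit permutations. A union bound over the group gives $c(m)\le(A+2)\,b!$ for all $m$.

### D.3 The Exact Iteration

Fix $n=n_j$. Let $U_0=0$ and $U_{k+1}=\tau\Pi_nTU_k$. The map $\hat g_a$ permutes the cells of $[0,1)$ and acts on the cell coordinate $y$ as $\hat g_a$ again.

We show by induction that on each of these cells
$$U_k=\tau(\alpha_k+\beta_k\psi),\qquad|\alpha_k|\le B-\tfrac12,\qquad\beta_k\ge0,$$
where the coefficients are constant along orbits of cells under the group generated by the $\hat g_a$. Given this for $k$, the monotonicity of $\tau$ yields
$$TU_k=r+\gamma\,\tau(\alpha_k+\beta_k\psi^\vee).$$
As a function of $y$, the reward is the same on all cells of an orbit. So the new coefficients are again constant along orbits. The coefficient $\alpha_{k+1}$ is the cell mean of $TU_k$, so $|\alpha_{k+1}|\le\frac12+\gamma B=B-\frac12$. The other coefficient satisfies
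$$\beta_{k+1}\int\psi^2\,dy=\int r\psi\,dy+\gamma\int\big[\tau(\alpha_k+\beta_k\psi^\vee)-\alpha_k\big]\psi\,dy .$$

Consider the first integral. The terms of $r$ before the $j$th are constant on the cell. The $j$th term is $\delta_n\operatorname{sgn}\psi$, and the later terms sum to at most $\delta_n/2$ in absolute value. So the integral is at least $(\delta_n/2)\int|\psi|$.

The second integrand is nondecreasing in $\beta_k$, because $\psi\psi^\vee\ge0$. It equals $\beta_k\psi^\vee\psi$ when $\beta_k\le\beta_*$. With $c_\psi=\int|\psi|\big/(2\int\psi^2)$, we obtain
$$\beta_{k+1}\ge c_\psi\delta_n+\gamma\Gamma\min\{\beta_k,\beta_*\},$$
which completes the induction.

Since $\delta_n(\gamma\Gamma)^{K_n-1}\to\infty$, for large $j$ we have $\beta_K\ge\beta_*$ on every cell and for all $K\ge K_n$. The same monotonicity argument, with $\psi$ in place of $\psi^\vee$, gives $\int U_K\psi\,dy\ge\beta_*\int\psi^2$ on every cell. As $\int\psi=0$, it follows that
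$$\int_0^1|U_K(x)-t|\,dx\ge8\kappa\qquad\text{for every constant }t.\tag{8}$$

### D.4 From the Exact Iteration to the Loss

Each $\mu P_a$ is at most $2\mu$, so $T$ is $\sqrt{2A}$-Lipschitz in $\|\cdot\|$. A $(2A)^{-K}$-run of length $K$ from zero therefore satisfies $\|V_K-U_K\|\le(2A)^{-K/2}$. For large $j$ this gives $\int_0^1|V_K-U_K|\,dx\le4\kappa$.

Let $\bar V=\int_0^1V_K\,dx$. By (8), $\int_0^1|V_K-\bar V|\,dx\ge4\kappa$, and so $\int_0^1(V_K-\bar V)_+\,dx\ge2\kappa$. Since $V_K-\bar V\le2B$, the set
$$E=\{x\in[0,1]:V_K(x)>\bar V+\kappa\}$$
has Lebesgue measure at least $\kappa/(2B)$. At the states in $E+1$, action 1 is not greedy for $V_K$. Hence
$$\|V^*-V^{\pi_K}\|\ge\frac{\gamma\kappa}2\sqrt{\frac\kappa{4B}}=:\epsilon_0 .\qquad\blacksquare$$
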